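# The Non-Causal Capacity and Rate Loss of Quantum Channels with Classical State Are Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a finite classical-quantum (CQ) channel whose IID classical state is known non-causally at the transmitter (Tx) and is unknown at the receiver (Rx). We prove that no algorithm approximates its capacity when the alphabets and the output dimension are part of the input. For every $\varepsilon\in(0,1)$, it is undecidable whether a channel with rational entries has capacity at most $\varepsilon$ or at least $1/\varepsilon$ bits per use, given that one of the two holds. Consequently, the *rate loss* cannot be computed to any fixed additive error, and no effectively generated family of upper bounds is within a constant factor of capacity on all such channels. As an application, the capacity region of $2$-user CQ broadcast channels is uncomputable even when one Rx observes a deterministic classical function of the input.

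## I. Introduction

A characterization through auxiliary random variables (RVs) of bounded cardinality makes a capacity computable, and so lets one measure the value of a resource. For a classical channel whose state is known non-causally at the Tx, Gel'fand and Pinsker [2] showed that the capacity is $\max[I(U;Y)-I(U;S)]$. Subtracting this from the capacity with an informed Rx gives the *rate loss*.

Boche, Cai and Nötzel [3] studied the same problem with quantum outputs. Following [1], we call such a channel a QSTx. They obtained a single-letter capacity for causal state knowledge, but only regularized expressions in the non-causal case, whose evaluation they described as seemingly difficult. Dupuis's formula [4] concerns entanglement assistance and has no dimension bound. Bernard and Padakandla [1] computed a rate loss for a BB84-like QSTx. Their computation covers the causal capacity and the one-letter non-causal rate. This leaves open whether the true non-causal rate loss can be evaluated at all.

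Our first finding (Thm. 2) is that in general it cannot, even crudely. From a Turing machine and a rational $\varepsilon\in(0,1)$ we construct a finite QSTx with rational entries. Its capacity is at least $1/\varepsilon$ if the machine halts, and at most $\varepsilon$ otherwise. Thus every computable candidate for a quantum Gel'fand–Pinsker formula is wrong by an unbounded factor. The alphabets and dimension depend on the machine and on $\varepsilon$. We make no claim for a fixed output dimension, and we do not determine the non-causal capacity of the qubit example in [1].

Next, we turn to CQ broadcast channels (CQBCs). As in [1, Sec. III], we ask what one Rx can obtain while the remaining traffic runs at capacity. For classical $2$-user channels with one deterministic output, the whole capacity region is single-letter [10], [11]. Thm. 4 shows that this rate and the region both become uncomputable once the other output is quantum.

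The closest earlier result is Xiao's [6], which shows that the quantum capacity of a quantum channel cannot be computed to an additive error of one qubit. It encodes fixed-point tests on finite permutations in an entropy difference, and recovers permutations from sampled outputs. We start from the same kind of test, shown undecidable by Bowen, Chapman, Lubotzky and Vidick [8], [9]. See [5] for earlier hardness results, and [7] and its references for other uncomputable capacities. To our knowledge, none of these covers the QSTx. Our gap is also multiplicative, so the converse must exclude even a small fraction of the intended rate.

The construction makes the channel emit quantum fingerprints [12] of classical *labels*. Each label contains a random pad supplied by the state. A Tx that knows the states can make two prescribed labels agree, and the Rx detects this with a swap test. The main step (Prop. 3) shows that, at large blocklength, little information gets through unless many labels agree at predictable positions. It uses a two-copy interpolation in the style of the cavity method [14] and an influence estimate in the spirit of [15]. Prop. 2 shows that many predictable agreements would yield a nearly perfect strategy for the test. There we amplify the gap with random walks, an idea taken from Dinur [13].

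**Notation.** Logarithms are base $2$, $h_2$ is binary entropy, and $[N]=\{1,\dots,N\}$. For real matrices, $\langle A,B\rangle=\operatorname{Tr}A^{\mathsf T}B$ and $\|A\|^2=\langle A,A\rangle$. All constants in $O(\cdot)$ are absolute. We fix $W=1198^2$.

## II. Uncomputability for CQ Channels with Classical State

A QSTx $\mathcal N$ consists of (i) a finite input set $\mathcal X$, (ii) a finite state set $\mathcal S$, (iii) a PMF on $\mathcal S$ and (iv) density operators $\rho_{x,s}$ on a finite-dimensional space. There is no cost constraint. The states are IID, and the Tx sees all of them before choosing its inputs. We call $\mathcal N$ *rational* if the PMF and all matrix entries are rational.

Let $C_{\rm nc}$ be the unassisted capacity under vanishing average error. Let $C_{\rm ED}=\max_{p(x|s)}I(X;B|S)$ be the capacity when the Rx also knows the state. The rate loss is $C_{\rm ED}-C_{\rm nc}$. Put
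$$C^{(k)}=\tfrac1k\max_{p(u,x^k|s^k)}\big[I(U;B^k)-I(U;S^k)\big],\qquad I_k=\max_{p(u)\,p(x^k|u,s^k)}I(U;B^k).$$

**Theorem 1** ([3, Thm. 2]). *$C_{\rm nc}=\sup_kC^{(k)}=\lim_k I_k/k$. In particular $I_k\le kC_{\rm nc}$. In $C^{(k)}$ one may take $|\mathcal U|\le(2|\mathcal S||\mathcal X|)^k$.*

Hence $C_{\rm ED}$ and each $C^{(k)}$ can be computed to any accuracy for a rational QSTx. Our main result is the following.

**Theorem 2.** *There is an algorithm that, given a Turing machine and a rational $\varepsilon\in(0,1)$, outputs a rational QSTx such that*
$$C_{\rm nc}\ge 1/\varepsilon\ \text{ if the machine halts},\qquad C_{\rm nc}\le\varepsilon\ \text{ otherwise}.$$

### A. Subgroup Tests

Let $F$ be a finitely generated free group and $\Sigma$ the set of its generators and their inverses. Let $F_j$ be the set of elements of length at most $j$. A *test* is a triple $(\Sigma,\ell,\mathcal D)$, where $\mathcal D$ is a family of subsets of $F_\ell$. A point $a$ of a finite right $F$-set is *valid* if $\{y\in F_\ell:ay=a\}\in\mathcal D$.

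The test is *perfect* if some nonempty finite $F$-set has only valid points. It is *$\lambda$-far* if in every nonempty finite $F$-set at least a fraction $\lambda$ of the points are invalid.

**Theorem 3** ([8, Thms. 7.3 and 7.4], [9, Thm. 1.1]). *There is an algorithm that maps a Turing machine to a test and a rational $\lambda\in(0,1]$. The test is perfect if the machine halts, and $\lambda$-far otherwise.*

A test in [8] samples one of finitely many conditions on the stabilizer of a random point. We have replaced these conditions by their conjunction. This preserves perfection and can only increase the failure probability.

### B. A QSTx Built from a Test

Fix a test and a rational $\lambda\in(0,1]$. Fix $\alpha$ smaller than a sufficiently small absolute constant, with $1/\alpha$ an integer. Set
$$\gamma=\alpha^6,\qquad \kappa=\alpha^7,\qquad \zeta=\Big(\frac{\lambda}{3|\Sigma||F_\ell|}\Big)^2 .$$
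Choose an integer $t$ with $(1-\zeta)^t\le\kappa/2$, and set
$$m=2|\Sigma|^t,\quad j_0=t+\ell,\quad j_1=j_0+2|F_{j_0}|^2/\kappa,\quad K=(m\alpha^{-5}+1)^{|F_{j_1}|}.$$
Then choose powers of two $Q$ and $d$, in this order, such that
$$Q\ge\max\{K2^{10mK/\kappa},\,4|F_{2j_1+t}|^2\},\qquad \log d\ge\alpha^{-9},\qquad N:=d^{24}\ge|\Sigma|^t\big(Q^{|F_{2j_1}|}+2Q\big).$$

A *chart* is a map $\iota:F_{2j_1+t}\to[Q]$. It is *legal for* $i\in[Q]$ if

- (L1) $\iota(1)=i$;
- (L2) $\iota(z)=\iota(z')$ implies $\iota(zy)=\iota(z'y)$, for all $z,z',y\in F_{j_1}$;
- (L3) $\{y\in F_\ell:\iota(zy)=\iota(z)\}\in\mathcal D$ for all $z\in F_t$.

In group expressions, a string $w\in\Sigma^t$ stands for its product.

**Ex. 1.** One channel use has $m$ *ports* $(w,\pm)$, with $w\in\Sigma^t$. The state consists of an *identifier* $i\in[Q]$ and one *pad* $r_{w,\pm}\in[N]$ per port, all uniform and independent. The input consists of a chart $\iota$ and one value $\hat r_{w,\pm}\in[N]$ per port. If $\iota$ is legal for $i$, the ports receive the *labels*
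$$\theta_{w,+}=\big(w,\ (\iota(wz))_{z\in F_{2j_1}},\ r_{w,+},\ \hat r_{w,+}\big),\qquad 
\theta_{w,-}=\big(w,\ (\iota(z))_{z\in F_{2j_1}},\ \hat r_{w,-},\ r_{w,-}\big).$$
Otherwise the second entry of $\theta_{w,\pm}$ is replaced by the symbol $(\pm,i)$.

The set $\Theta$ of all quadruples of this format satisfies $N^2\le|\Theta|\le N^3$. Let $(\psi_\theta)_{\theta\in\Theta}$ be the $d$-dimensional pure states of Lemma 1 (Appendix A), and let $|\bot\rangle$ be an orthogonal erasure flag. The output is
$$\bigotimes_{(w,\pm)}\big(\gamma\,\psi_{\theta_{w,\pm}}+(1-\gamma)|\bot\rangle\langle\bot|\big).$$

This QSTx is rational and is computable from the test, $\lambda$ and $\alpha$. We write
$$\Phi_\theta=\sqrt d\,\psi_\theta,\qquad \varphi_\theta=\Phi_\theta-I/\sqrt d,$$
so that $\langle\Phi_\theta,\Phi_{\theta'}\rangle=1+\langle\varphi_\theta,\varphi_{\theta'}\rangle=d\operatorname{Tr}\psi_\theta\psi_{\theta'}$.

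### C. Achievability for a Perfect Test

**Proposition 1.** *If the test is perfect, Ex. 1 has $C_{\rm nc}\ge m\gamma^2/64$.*

*Proof.* Take an $F$-set with $k$ points, all valid, and index $k$ channel uses by its points. At use $a$, let $\iota_a(z)$ be the identifier of use $az$. This chart is legal whenever the points of $aF_{2j_1+t}$ have distinct identifiers. That fails with probability at most $|F_{2j_1+t}|^2/2Q\le1/8$.

Pair port $(w,+)$ of use $a$ with port $(w,-)$ of use $aw$. This partitions the ports into $km/2$ pairs. Give each pair an independent uniform bit, and let $U$ collect these bits. The minus port sets $\hat r$ to its partner's pad. The plus port does the same if the bit is $1$, and picks a different value otherwise.

If the bit is $1$, the two labels agree with probability at least $3/4$. If it is $0$, they differ, so $\operatorname{Tr}\psi_\theta\psi_{\theta'}\le W/d\le1/4$ by Lemma 1(i).

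With probability $\gamma^2$ neither port is erased, and the Rx then applies the swap test. Its antisymmetric outcome has probability $(1-\operatorname{Tr}\psi_\theta\psi_{\theta'})/2$. On average this is at most $1/8$ for bit $1$ and at least $3/8$ for bit $0$. By Pinsker's inequality, each pair's outcome carries at least $\gamma^2/32$ bits about its own bit. The bits are independent, so $I(U;B^k)\ge km\gamma^2/64$. Thm. 1 completes the proof. ∎

### D. Converse for a Far Test

Consider $k$ uses. Let $V$ be the set of their $n=km$ ports. An *encoder* is a possibly random map from state sequences to input sequences. It induces a law $p$ of the label vector $\theta=(\theta_v)_{v\in V}$. The pads $(r_v)$ are uniform on $[N]^V$, and $r_v$ is a function of $\theta_v$.

We first show that a fixed sparse graph captures few agreements.

**Proposition 2.** *Suppose the test is $\lambda$-far. Fix any encoder and any graph on $V$ of maximum degree at most $\alpha^{-5}$. The probability that more than $\alpha n$ of its edges join equal labels is at most $2^{-9n}$.*

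*Proof.* Call two uses adjacent if some of their ports are. A ball of radius $|F_{j_1}|$ contains at most $K$ uses. Call a use *dirty* if another use in its ball has the same identifier.

If at least $\kappa k$ uses are dirty, then at least $\kappa k/K$ uses repeat the identifier of an earlier use in their ball. This has probability at most $2^k(K/Q)^{\kappa k/K}\le2^{-9n}$. Assume it does not happen. Then at most $\kappa\alpha^{-5}n$ edges touch dirty uses.

Consider any other edge joining equal labels. Its ports have the same string $w$. For a given sign, a label determines the identifier of its use: take $z=w^{-1}$ or $z=1$ in the second entry, or read the symbol $(\pm,i)$. Equal signs would therefore make both uses dirty.

So the edge joins port $(w,+)$ of a use $a$ to port $(w,-)$ of a use $b$. Both charts are then legal, and
$$\iota_a(wz)=\iota_b(z)\qquad\text{for all }z\in F_{2j_1}.\tag{1}$$
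Apply Lemma 4 to these triples $(a,w,b)$ and the non-dirty uses with legal charts. Fewer than $\kappa k|\Sigma|^t$ plus ports lie on such edges. The total number of edges joining equal labels is thus at most $2\kappa\alpha^{-5}n\le\alpha n$. ∎

**Proposition 3.** *There is an absolute integer constant $c_0$ such that, if the test is $\lambda$-far, Ex. 1 has $C_{\rm nc}\le c_0\,\alpha\, m\gamma^2$.*

*Proof.* We first bound $I_k$ by a classical expectation over two independent runs of an encoder. We then estimate this expectation by raising the survival probabilities from $0$ to $\gamma$. Throughout, $k$ is large enough that $2^{-n}\le\alpha^6$. The choice of $d$ gives $1/\log N\le\alpha^9$ and $d^{-1/4}\le\alpha^9$.

*Step 1: two copies.* Let $\rho_0=\gamma I/d+(1-\gamma)|\bot\rangle\langle\bot|$. When $U$ is independent of $S^k$, each value $u$ defines an encoder with an average output $\rho_u$. Relative entropy is at most the Petz–Rényi divergence of order two, so
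$$I(U;B^k)\le\max_uD(\rho_u\|\rho_0^{\otimes n})\le\max_u\log\operatorname{Tr}\big[\rho_u^2(\rho_0^{\otimes n})^{-1}\big].$$
The last trace equals $\mathbb E\prod_v(1+\gamma g_v)$. Here $\theta,\theta'$ are independent with law $p$, and $g_v=\langle\varphi_{\theta_v},\varphi_{\theta'_v}\rangle$.

Let $h_v=g_v$ if $\theta_v\ne\theta_v'$, and $h_v=-1$ otherwise. By Lemma 1(i),
$$0\le1+h_v\le W,\qquad h_v\le g_v\le h_v+d\,\mathbf 1\{r_v=r_v'\}.$$
Let $Z^*$ be the supremum of $\mathbb E\prod_v(1+\gamma h_v)$ over all encoders. Expanding the product gives
$$\mathbb E\prod_v(1+\gamma g_v)\le\sum_{D\subseteq V}\ \sum_{c\in[N]^D}\Big(\frac{\gamma d}{N^2}\Big)^{|D|}\,\mathbb E\Big[\prod_{v\notin D}(1+\gamma h_v)\,\Big|\,r_D=r_D'=c\Big].$$
Given $r_D=c$, the labels outside $D$ are distributed as under another encoder, namely the one that acts as if the pads in $D$ were $c$. Every factor $1+\gamma h_v$ is at least $1-\gamma$. So the conditional expectation is at most $(1-\gamma)^{-|D|}Z^*$, and
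$$I_k\le n\log(1+d/N)+\log Z^*.\tag{2}$$

*Step 2: a sparse graph for each label vector.* Fix an encoder. Lemma 2 defines sets $\operatorname{cl}_\theta(R)$, which contain the ports whose pads are predictable from $\theta_R$ and earlier pads. Call $\theta$ *typical* if it satisfies the conclusion of Lemma 2(a).

For typical $\theta$, let $R$ contain each port independently with probability $\alpha$. Put $f_v(R)=\mathbf 1\{v\in\operatorname{cl}_\theta(R)\}$ and $\mu_v=\mathbb Ef_v(R)$. Then
$$\sum_v\mu_v\le7\alpha n.\tag{3}$$
When $\mu_v\le1/8$, let $J_v$ be the set that Lemma 3 assigns to $f_v$. Let $\Gamma_\theta$ be the graph joining each such $v$ to the elements of $J_v\setminus\{v\}$. It has at most $7n/\alpha$ edges.

Put $\Delta=\alpha^{-2}$. Let $A_\theta$ consist of the ports with $\mu_v>1/8$ or with degree above $\Delta$. Then $|A_\theta|\le56\alpha n+14\alpha n=70\alpha n$.

Partition the typical vectors into at most $2^n$ cells according to $A_\theta$. Discard the atypical vectors and the cells of probability below $8^{-n}$. The discarded mass is at most $2\cdot4^{-n}$. Since $\prod_v(1+\gamma h_v)\le2^n$, pairs with a discarded member contribute at most $2$ to the expectation.

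Now fix two remaining cells, with conditional laws $p_1,p_2\le8^np$. Let $A$ be the union of their two sets $A_\theta$. It is a fixed set of size $O(\alpha n)$. For $\beta\in[0,\gamma]^V$ put
$$Z(\beta)=\mathbb E_{p_1\otimes p_2}\prod_v(1+\beta_vh_v).$$
We shall prove
$$\ln Z(\gamma,\dots,\gamma)\le O(\alpha\gamma^2n).\tag{4}$$
This gives $Z^*\le2+e^{O(\alpha\gamma^2n)}$. Since $d/N\le\alpha\gamma^2$, the proposition then follows from (2) and Thm. 1.

*Step 3: a tilted law.* From now on, expectations refer to the following law of $(T,\theta,\theta')$, where $T\subseteq V$:
$$P(T,\theta,\theta')=\frac{p_1(\theta)p_2(\theta')}{Z(\beta)}\prod_{v\in T}\beta_v(1+h_v)\prod_{v\notin T}(1-\beta_v).\tag{5}$$
Write $o_v=\mathbf 1\{v\notin T\}$. Four properties follow directly from (5).

- (P1) The law of $(\theta,\theta')$ is at most $64^n\big(\frac{1+\gamma W}{1-\gamma}\big)^np\otimes p\le2^{7n}p\otimes p$.
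- (P2) Given $(\theta,\theta')$, the events $v\in T$ are independent, with probabilities at most $2W\beta_v$.
- (P3) Given $(T,\theta_T,\theta_T')$, the vectors $\theta$ and $\theta'$ are independent, with laws $p_1(\cdot|\theta_T)$ and $p_2(\cdot|\theta'_T)$.
- (P4) $\partial\ln Z/\partial\beta_v=\mathbb E[o_vh_v]/(1-\beta_v)$.

Let $G_v=o_v\mathbf 1\{p_1(\theta_v|\theta_T)>d^{-2}\}$, and define $G_v'$ likewise from $p_2$ and $\theta'$. Fewer than $d^2$ labels exceed this threshold. By (P1), Lemma 2(b) applies, and with $R=\emptyset$, $D=T$ it gives
$$\mathbb E\sum_vG'_v\le12\,\mathbb E|T|+O(\alpha^9n).\tag{6}$$

Let $\omega_v\in\{0,1\}$ be a function of $(T,\theta)$, and $\omega_v'\in\{0,1\}$ a function of $(T,\theta')$. We claim that
$$\sum_v\mathbb E[\omega_v\omega_v'o_vh_v]\le W\sum_v\mathbb E[\omega_v'G_v']+O(\alpha^9n).\tag{7}$$
The terms with $G_v'=1$ give the first summand. For the others, set
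$$M_v=\mathbb E\big[\omega_v'o_v(1-G_v')\,\varphi_{\theta'_v}\,\big|\,T,\theta_T'\big].$$
Every label retained here has conditional probability at most $d^{-2}$. Hence $\|M_v\|^2\le W+d\cdot d^{-2}$, and Lemma 1(ii) supplies a list $L(M_v)$.

By (P3) and $h_v\le g_v$, the expectation of $\omega_v'o_v(1-G_v')h_v$ given $(T,\theta,\theta_T')$ is at most
$$\min\{W,\langle\varphi_{\theta_v},M_v\rangle\}\le d^{-1/4}+W\,\mathbf 1\{\theta_v\in L(M_v)\}.$$
The lists depend only on $(T,\theta')$. Lemma 2(b) with $R=D=\emptyset$ now proves (7). Both (6) and (7) also hold with the two copies exchanged.

*Step 4: switching on $A$.* Start from $Z(0)=1$. Raise the coordinates in $A$ together from $0$ to $\gamma$, keeping the others at $0$. By (P2), $\mathbb E|T|=O(\alpha\gamma n)$. Use (7) with $\omega_v=1$ and $\omega'_v=\mathbf 1\{v\in A\}$, followed by (6) and (P4). The derivative of $\ln Z$ along this path is at most $O(\alpha\gamma n)$.

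Now hold $\beta_v=\gamma$ on $A$, and raise the other coordinates together, with common value $x\in[0,\gamma]$. By (P4), it suffices for (4) to show
$$\sum_{v\notin A}\mathbb E[o_vh_v]\le O(\alpha\gamma n).\tag{8}$$

*Step 5: ports without a neighbour in $T$.* Let $\Gamma,\Gamma'$ be the subgraphs of $\Gamma_\theta,\Gamma_{\theta'}$ induced on $V\setminus A$. Their degrees are at most $\Delta$. Let $Y_v$ indicate that $T$ contains a $\Gamma$-neighbour of $v$, and define $Y_v'$ from $\Gamma'$. We claim that
$$\sum_{v\notin A}\mathbb E[(1-Y_v)G_v]\le O(\alpha\gamma n).\tag{9}$$

Given $(\theta,\theta')$, enlarge $T\setminus A$ by independent additions to a set $R$ that contains each port independently with probability $\alpha$. This is possible by (P2). Put $y_v=P(v\in\operatorname{cl}_\theta(R)\mid T,\theta,\theta')$.

Suppose $v\notin A$ and $(1-Y_v)G_v=1$. Then $\mu_v\le1/8$, and $T\setminus A$ misses $J_v$. Apply Lemma 3 conditionally on $(\theta,\theta')$, with $\tau=2W\gamma$. By (3), the terms of (9) with $y_v\ge1/2$ contribute $O(\alpha\gamma n)$.

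The remaining terms contribute at most
$$2\sum_vP\big(G_v=1,\ v\notin\operatorname{cl}_\theta(R)\big).$$
Take $D=T\cap A$. The vector $\theta_T$ is determined by $(T,\theta_R,\theta_D)$, so Lemma 2(b) bounds this sum by $24\,\mathbb E|T\cap A|+O(\alpha^9n)=O(\alpha\gamma n)$. This proves (9). The primed version follows by symmetry.

Write $1=(1-Y_v')+Y_v'(1-Y_v)+Y_vY_v'$. By (7), (9) and their exchanged versions, the first two terms contribute at most $O(\alpha\gamma n)$ to (8).

*Step 6: common neighbours.* For distinct $v,u\notin A$, let $e_{vu}$ and $e'_{vu}$ indicate that $vu$ is an edge of $\Gamma$ and of $\Gamma'$, respectively. Let $\nu$ be the number of neighbours of $v$ in $\Gamma\cup\Gamma'$ that lie in $T$. Then
$$\Big|Y_vY_v'-\sum_{u\in T\setminus A}e_{vu}e'_{vu}\Big|\le\binom\nu2,$$
where $e_{vv}=0$. By (P2), $\mathbb E\binom\nu2=O(\Delta^2\gamma^2)=O(\alpha^2\gamma)$.

Inserting $u$ into $T$ multiplies the weight (5) by $x(1+h_u)/(1-x)$. Therefore
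$$\sum_{v\notin A}\mathbb E[Y_vY_v'o_vh_v]\le O(\alpha^2\gamma n)+\frac{x}{1-x}\,\Xi,\qquad 
\Xi=\sum_{v,u}\mathbb E\big[e_{vu}e'_{vu}o_vo_u\,h_v(1+h_u)\big].$$
It remains to prove $\Xi\le O(\alpha n)$.

Put $\omega'_{vu}=e'_{vu}o_vo_u(1-G_v')(1-G_u')$. By (6), replacing $e'_{vu}o_vo_u$ by $\omega'_{vu}$ changes $\Xi$ by $O(\Delta\gamma n)=O(\alpha^4n)$. After the replacement, the sum equals $\mathbb E\sum_{v,u}e_{vu}c_{vu}$, where
$$c_{vu}=\mathbb E\big[\omega'_{vu}h_v(1+h_u)\,\big|\,T,\theta,\theta_T'\big].$$
Define
$$q_{vu}=\mathbb E[\omega'_{vu}\mid T,\theta_T'],\qquad M_{vu}=\mathbb E\big[\omega'_{vu}\,\varphi_{\theta_v'}\otimes\Phi_{\theta_u'}\,\big|\,T,\theta_T'\big].$$
As in Step 3, $\|M_{vu}\|^2\le W^2+2W/d+1\le4W^2$. Also,
$$h_v(1+h_u)\le g_v(1+g_u)+d\,\mathbf 1\{\theta_u=\theta_u'\}.$$
With (P3), we obtain the two bounds
$$c_{vu}\le W^2q_{vu},\qquad c_{vu}\le\langle\varphi_{\theta_v}\otimes\Phi_{\theta_u},M_{vu}\rangle+1/d.\tag{10}$$

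Let $\Gamma^*$ be the graph of pairs with $q_{vu}\ge\alpha^3$. Since $\sum_uq_{vu}\le\Delta$, its degrees are at most $\alpha^{-5}$. Let $L_v$ be the union of $L(M_{vu})$ and $L(M_{uv})$ over the $\Gamma^*$-neighbours $u$ of $v$. Then $|L_v|\le4\alpha^{-5}d^5\le N^{1/4}$. Both $\Gamma^*$ and these lists depend only on $(T,\theta')$.

At most $\Delta n$ ordered pairs have $e_{vu}=1$. We split them into four cases and use (10).

1. *The pair is not in $\Gamma^*$.* These pairs contribute at most $W^2\alpha^3\Delta n=O(\alpha n)$.
2. *The pair is in $\Gamma^*$ and $\theta_v=\theta_u$.* Apply Prop. 2 for each fixed $(T,\theta')$, take a union bound over $T$, and use (P1). More than $\alpha n$ edges of $\Gamma^*$ join equal labels of $\theta$ with probability at most $2^{-9n}2^n2^{7n}=2^{-n}$. The expected contribution is at most $2W^2(\alpha n+2^{-n}\alpha^{-5}n)=O(\alpha n)$.
3. *$\theta_v\in L_v$ or $\theta_u\in L_u$.* By Lemma 2(b) with $R=D=\emptyset$, the expected contribution is at most $O(\Delta\alpha^9n)$.
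4. *None of the above.* Lemma 1(ii) gives $c_{vu}\le d^{-1/4}+1/d$, for a total of at most $O(\Delta\alpha^9n)$.

Thus $\Xi\le O(\alpha n)$. This proves (8), hence (4) and the proposition. ∎

### E. Proof of Theorem 2 and Its Consequences

*Proof of Theorem 2.* Obtain a test and $\lambda$ from Thm. 3. Build Ex. 1 with an admissible $\alpha\le\varepsilon^2/(64c_0)$. By Props. 1 and 3, its capacity is at least $m\gamma^2/64$ if the machine halts, and at most $\varepsilon^2m\gamma^2/64$ otherwise. It remains to multiply the capacity by the rational number $64/(\varepsilon m\gamma^2)$.

By Thm. 1, taking $j$ parallel copies multiplies the capacity by $j$. To multiply it by a rational $q\in(0,1)$, add an independent $\mathrm{Bern}(q)$ flag to the state. When the flag is $0$, output a fixed state orthogonal to all the others. Both terminals then know the flags.

Conditioning on the flags bounds the new $I_k$ by $\mathbb E I_J$, where $J\sim\mathrm{Bin}(k,q)$ and $I_0=0$. This bound is attained by letting $U$ contain an independent optimal auxiliary RV for each value of $J$. So the new capacity is $qC_{\rm nc}$. ∎

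**Corollary 1.** *The following hold over all rational QSTx, for every constant $c\ge1$.*

*(a) No algorithm always outputs a number between $C_{\rm nc}/c-c$ and $cC_{\rm nc}+c$.*

*(b) No algorithm computes the rate loss to additive error $c$.*

*(c) Suppose an algorithm lists valid upper bounds on $C_{\rm nc}$ for each channel. Then on some channel their infimum exceeds $cC_{\rm nc}+c$.*

*(d) For every computable function $k(\mathcal N)$ and rational $\varepsilon\in(0,1)$, some $\mathcal N$ has $C_{\rm nc}\ge1/\varepsilon$ while $C^{(j)}\le2\varepsilon$ for all $j\le k(\mathcal N)$.*

*Proof.* For small $\varepsilon$, an algorithm as in (a) would separate the two cases of Thm. 2. Part (b) follows because $C_{\rm ED}$ is computable.

If (c) failed, choose $\varepsilon$ with $c\varepsilon+c<1/\varepsilon$. A bound below $1/\varepsilon$ would be listed exactly for the non-halting machines, which would make them enumerable.

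If (d) failed, $\max_{j\le k(\mathcal N)}C^{(j)}$ would exceed $2\varepsilon$ for halting machines. It is at most $\varepsilon$ for the others, so computing it would decide halting. ∎

## III. Uncomputability for Semi-Deterministic $2$-CQBCs

We consider independent private messages and vanishing average error. A $2$-CQBC is *semi-deterministic* if Rx $2$ observes a deterministic classical function of the input.

**Ex. 2.** Take a QSTx with uniform state. The broadcast input is $(x,s)\in\mathcal X\times\mathcal S$. Rx $1$ receives $\rho_{x,s}$ and Rx $2$ receives $s$. Let $R^*(\delta)$ be the largest $R_1$ in the capacity region subject to $R_2\ge\log|\mathcal S|-\delta$.

**Proposition 4.** *In Ex. 2, for $0<\delta\le1/4$,*
$$C_{\rm nc}\le R^*(0)\le R^*(\delta)\le C_{\rm nc}+h_2(\sqrt\delta)+\sqrt\delta\,\log(|\mathcal X||\mathcal S|).$$
*In particular $R^*(0)=C_{\rm nc}$.*

*Proof.* For the lower bound, let the message of Rx $2$ be $S^k$ itself, and use a QSTx code for Rx $1$.

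For the upper bound, let $\mathsf M$ be the message of Rx $1$ in a good code. Fano's inequality at Rx $2$ gives $H(S^k|\mathsf M)\ge k(\log|\mathcal S|-\delta-o(1))$.

Marton's transportation inequality [16] states that a law at relative entropy $k\delta'$ nats from a product law can be coupled with it so that they differ in at most $k\sqrt{\delta'/2}$ positions on average. Apply it for each value of $\mathsf M$ and use Jensen's inequality. For large $k$ we obtain a uniform $\tilde S^k$, independent of $\mathsf M$, that differs from $S^k$ in at most $k\sqrt\delta$ positions on average.

Draw $X^k$ from its original law given $(\mathsf M,S^k)$. Let $\tilde B^k$ be the output for $(X^k,\tilde S^k)$. By Thm. 1, $I(\mathsf M;\tilde B^k)\le kC_{\rm nc}$.

Let $\Lambda$ record the positions where $S_i\neq\tilde S_i$, together with $(X_i,S_i)$ at those positions. Replacing these outputs turns $(\tilde B^k,\Lambda)$ into $B^k$. Hence
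$$I(\mathsf M;B^k)\le kC_{\rm nc}+H(\Lambda),\qquad H(\Lambda)\le k\big(h_2(\sqrt\delta)+\sqrt\delta\log(|\mathcal X||\mathcal S|)\big).$$
Fano's inequality at Rx $1$ and the Holevo bound finish the proof. ∎

**Theorem 4.** *Consider semi-deterministic $2$-CQBCs with rational entries, with alphabets and dimension part of the input.*

*(a) No algorithm approximates within a constant factor the largest rate of Rx $1$ when Rx $2$ is served at its capacity.*

*(b) No algorithm, given the channel and a rational $\delta>0$, outputs a finite set of rational points within Hausdorff distance $\delta$ of the capacity region.*

*Proof.* Apply Ex. 2 to Ex. 1, whose state is uniform and for which $\log|\mathcal S|$ is an integer. Part (a) follows from Thm. 3 and Props. 1, 3 and 4, since $\alpha$ can be arbitrarily small.

For (b), take a set within distance $\delta/2$ of the region. Among its points with $R_2\ge\log|\mathcal S|-\delta/2$, the largest $R_1$ lies in $[R^*(0)-\delta/2,\ R^*(\delta)+\delta/2]$. By Prop. 4, this computes $C_{\rm nc}$ of Ex. 1 to any prescribed accuracy, which would decide halting. ∎

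## Appendix A: Auxiliary Lemmas

### A. The Signal States

**Lemma 1.** *Let $d$ be a power of two exceeding an absolute constant, and let $d^{48}\le|\Theta|\le d^{72}$. One can compute pure states $(\psi_\theta)_{\theta\in\Theta}$ with matrix entries $\pm1/d$ such that:*

*(i) $d\operatorname{Tr}\psi_\theta\psi_{\theta'}\le W$ for $\theta\ne\theta'$.*

*(ii) For every real $d^2\times d^2$ matrix $M$ with $\|M\|\le2W$, there is a set $L(M)\subseteq\Theta$ of size at most $2d^5$ such that $|\langle\varphi_\theta\otimes\Phi_{\theta'},M\rangle|\le d^{-1/4}$ for all distinct $\theta,\theta'\notin L(M)$.*

For a $d\times d$ matrix $M$ with $\|M\|\le 2W$, we put $L(M)=L(M\otimes I/\sqrt d)$. Then (ii) gives $|\langle\varphi_\theta,M\rangle|\le d^{-1/4}$ for $\theta\notin L(M)$.

*Proof.* Independently for each $\theta$, choose
$$f(z)=c+\operatorname{tr}\sum_{i=1}^{600}a_iz^{2i-1},\qquad z\in\mathbb F_d,$$
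with uniform $c\in\mathbb F_2$ and $a_i\in\mathbb F_d$. Let $\psi_\theta$ project onto $d^{-1/2}\sum_z(-1)^{f(z)}|z\rangle$.

We use two standard facts about these duals of extended BCH codes [17]. First, the bits $f(z)$ are uniform and $1200$-wise independent. Second, the Carlitz–Uchiyama bound gives $|\sum_z(-1)^{f(z)}|\le1198\sqrt d$ whenever $(a_i)\ne0$. The coefficient vectors of the labels are distinct except with probability at most $d^{144-600}$. This gives (i).

Fix $M$ and $\theta\ne\theta'$, and put $X=\langle\varphi_\theta\otimes\Phi_{\theta'},M\rangle$. The matrix $\varphi_\theta$ has zero diagonal and off-diagonal entries $d^{-1/2}(-1)^{f(z)+f(z')}$. So $X$ has degree at most two in each of the two families of signs. Therefore $\mathbb EX^{600}$ is the same as for fully independent signs.

For independent signs, splitting $\Phi_{\theta'}=\varphi_{\theta'}+I/\sqrt d$ gives
$$\mathbb EX^2\le(4/d^2+2/d)\|M\|^2=O(1/d).$$
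Bonami's inequality [18, Thm. 9.21] states that $\|X\|_{L^q}\le(q-1)^2\|X\|_{L^2}$ for $q\ge2$ and degree at most four. With $q=600$, Markov's inequality yields
$$P\big(|X|>\tfrac12d^{-1/4}\big)=O(d^{-150}).$$

Call an ordered pair *bad for $M$* if this event occurs. Disjoint pairs are independent. So the probability of $d^5$ disjoint bad pairs is at most $(d^{144}\cdot O(d^{-150}))^{d^5}\le d^{-d^5}$.

The ball $\|M\|\le2W$ has a $\frac12d^{-5/4}$-net of size at most $d^{2d^4}$. With positive probability, (i) holds and no net point has $d^5$ disjoint bad pairs. Let $L(M)$ consist of the labels in a maximal disjoint family of bad pairs for a nearest net point. Since $\|\varphi_\theta\otimes\Phi_{\theta'}\|\le d$, (ii) follows.

There are finitely many candidate families. For each, (i) and (ii) form a first-order sentence over the reals, which is decidable by Tarski's theorem. Exhaustive search therefore finds a suitable family. ∎

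### B. Guessing Labels

Let $p$ be the law of the labels under an encoder, as in Sec. II-D. Order $V$. For $R\subseteq V$ and $\theta$ in the support of $p$, define
$$\pi_v=p(r_v\mid r_{<v},\theta_R),\qquad \operatorname{cl}_\theta(R)=\{v:\pi_v\ge N^{-1/2}\}.$$
Note that $\operatorname{cl}_\theta(\emptyset)=\emptyset$.

**Lemma 2.** *(a) With $p$-probability at least $1-4^{-n}$, we have $|\operatorname{cl}_\theta(R)|\le6|R|+14n/\log N$ for all $R$.*

*(b) Let $\theta,\theta'$ and subsets $T,R,D\subseteq V$ be jointly distributed, with the law of $(\theta,\theta')$ at most $2^{7n}p\otimes p$. Let $L_v\subseteq\Theta$ have size at most $N^{1/4}$ and be functions of $(T,R,D,\theta_R,\theta_D,\theta')$. Then*
$$\mathbb E\,\big|\{v\notin\operatorname{cl}_\theta(R):\theta_v\in L_v\}\big|\le12\,\mathbb E|D|+44n/\log N .$$

*Proof.* (a) Fix $R$. The pads are uniform, so $\prod_vN\pi_v=N^np(r|\theta_R)\le1/p(\theta_R)$. Hence
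$$N^{|\operatorname{cl}_\theta(R)|/2}\le\frac1{p(\theta_R)}\prod_{v\notin\operatorname{cl}_\theta(R)}\frac1{N\pi_v}.$$
The first factor has mean at most $N^{3|R|}$. Given $(r_{<v},\theta_R)$, the variable $1+1/(N\pi_v)$ has mean at most $2$. So the product has mean at most $2^n$.

By Cauchy–Schwarz, $\mathbb EN^{|\operatorname{cl}_\theta(R)|/4}\le N^{3|R|/2}2^{n/2}$. Markov's inequality bounds the failure probability for this $R$ by $8^{-n}$. A union bound over $R$ proves (a).

(b) Fix $T,R,D,\theta'$, and substitute a fixed $c\in\Theta^D$ for the argument $\theta_D$. Undefined lists are taken to be empty. The lists now depend only on $\theta_R$. Let $H_{T,R,D,c}(\theta,\theta')$ be the resulting count.

Under $p$, given $(r_{<v},\theta_R)$, consider the event that $\pi_v<N^{-1/2}$ and $r_v$ is the pad of a label in $L_v$. It has probability at most $N^{-1/4}$. Revealing the pads in order gives $\mathbb E_pN^{H_{T,R,D,c}/4}\le2^n$. Thus
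$$\Psi(\theta,\theta')=\sum_{T,R,D}\ \sum_{c\in\Theta^D}N^{H_{T,R,D,c}/4-3|D|}$$
has mean at most $16^n$ under $p\otimes p$, and at most $2^{11n}$ under the given law.

The actual count $H$ satisfies $N^{H/4-3|D|}\le\Psi$. Take logarithms and apply Jensen's inequality. ∎

### C. Influential Coordinates

**Lemma 3.** *Let $R\subseteq V$ contain each element independently with probability $\alpha\le1/4$. Let $f$ be $\{0,1\}$-valued with $\mu=\mathbb Ef(R)\le1/8$. There is a set $J$ with $|J|\le\mu/\alpha^2$ and the following property.*

*Let $T$ contain elements independently with probabilities $\tau_j\le\tau\le\alpha^2$, and let $R$ be obtained from $T$ by independent additions. Then*
$$P\big(\mathbb E[f(R)|T]\ge\tfrac12,\ T\cap J=\emptyset\big)=O(\tau\mu).$$

*Proof.* Expand $f=\sum_{E\subseteq V}\hat f(E)\prod_{j\in E}\chi_j$, where $\chi_j=(\mathbf 1\{j\in R\}-\alpha)/\sqrt{\alpha(1-\alpha)}$. Then $\sum_E\hat f(E)^2=\mu$. Put $J=\{j:|\hat f(\{j\})|>\alpha\}$, which has the stated size.

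The variables
$$\xi_j=\mathbb E[\chi_j|T]=\frac{\mathbf 1\{j\in T\}-\tau_j}{1-\tau_j}\sqrt{\frac{1-\alpha}\alpha}$$
are independent and centred. They satisfy $|\xi_j|\le\alpha^{-1/2}$ and $\mathbb E\xi_j^2\le\tau/\alpha$. If $j\notin T$, then $|\xi_j|\le2\tau/\sqrt\alpha$.

Write $\mathbb E[f|T]=\mu+X_1+X_2+X_3$. Here $X_1$ collects the linear terms from $J$, $X_2$ the other linear terms, and $X_3$ the terms of degree at least two. When $T\cap J=\emptyset$,
$$|X_1|\le(2\tau/\sqrt\alpha)(\mu/\alpha)\le1/8.$$
The summands of $X_2$ are bounded by $\sqrt\alpha$ and have total variance at most $\tau\mu/\alpha$. Hence
$$\mathbb EX_2^4\le3(\tau\mu/\alpha)^2+\tau\mu\le4\tau\mu .$$
By orthogonality, $\mathbb EX_3^2\le(\tau/\alpha)^2\mu\le\tau\mu$.

The event in the lemma forces $X_2\ge1/8$ or $X_3\ge1/8$. Markov's inequality concludes the proof. ∎

### D. Gluing Charts

**Lemma 4.** *Suppose the test is $\lambda$-far. Consider at most $k$ uses with legal charts, and a set of triples $(a,w,b)$ satisfying (1), called links. Assume that distinct uses joined by a path of at most $|F_{j_1}|$ links, traversed in either direction, have distinct identifiers. Then fewer than $\kappa k|\Sigma|^t$ pairs $(a,w)$ begin a link.*

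*Proof.* Suppose not. We glue the charts into a partial action, and cut from it an $F$-set with few invalid points.

*Gluing.* For $j_0\le j\le j_1$, consider the pairs $(a,z)$ with $z\in F_j$. Let $\sim_j$ be the equivalence relation on these pairs generated by two moves:

- $(a,z)\sim(a,z')$ if $\iota_a(z)=\iota_a(z')$;
- $(a,wz)\sim(b,z)$ if $(a,w,b)$ is a link.

Suppose $(a,z)\sim_j(b,z')$. Checking each move against (L2) and (1) gives
$$\iota_a(zy)=\iota_b(z'y)\quad\text{for all }y\in F_{j_1},\tag{11}$$
$$(a,z\sigma)\sim_{j+1}(b,z'\sigma)\quad\text{for all }\sigma\in\Sigma,\text{ if }j<j_1.\tag{12}$$

By (11), the identifier of $b$ is $\iota_a(zz'^{-1})$. So at most $|F_{j_1}|$ identifiers occur among the uses of one class. These uses are connected by links. If there were more than $|F_{j_1}|$ of them, a connected subset of size $|F_{j_1}|+1$ would have distinct identifiers, which is impossible. Hence they are pairwise within distance $|F_{j_1}|$, and their identifiers are distinct.

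Call $(a,z)$ *inner* if $z\in F_{j_0}$. The same formula for identifiers now has two consequences. At most $|F_{j_0}|$ uses have an inner pair in a given class. Also, the pairs $(a,1)$ lie in distinct classes.

*Choosing a scale.* The number of classes containing an inner pair is non-increasing in $j$, and is at most $k|F_{j_0}|$. So for some $j<j_1$ it drops by at most $\kappa k/(2|F_{j_0}|)$ from $j$ to $j+1$. Fix this $j$, and write $[a,z]$ for the $\sim_{j+1}$-class of an inner pair.

Call such a class *stable* if its inner pairs are all $\sim_j$-equivalent. Call a use $a$ *sound* if all its classes $[a,z]$ are stable. The number of unstable classes is at most the drop. So at most $\kappa k/2$ uses are not sound.

Define $[a,z]\sigma=[a,z\sigma]$ whenever $z,z\sigma\in F_{j_0}$ and both classes are stable. This is well defined by (12). The letters $\sigma$ and $\sigma^{-1}$ act as mutually inverse partial injections.

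Let $\Omega=\{[a,z]:a\text{ sound},\ z\in F_t\}$. From such a point $[a,z]$, every reduced word $y\in F_\ell$ can be followed. By the first move and (11), it returns to $[a,z]$ exactly when $\iota_a(zy)=\iota_a(z)$. By (L3), the set of returning words belongs to $\mathcal D$.

*Finding an almost invariant set.* Let $\Pi(x,x')=|\{\sigma:x\sigma=x'\}|/|\Sigma|$ for $x,x'\in\Omega$. This matrix is symmetric and nonnegative. Let $\Omega_0$ consist of the classes $[b,1]$ lying in $\Omega$, so $|\Omega_0|\le k$.

If $a$ is sound and $(a,w,b)$ is a link, then $w$ traces a walk in $\Omega$ from $[a,1]$ to $[b,1]$. Therefore
$$\langle\mathbf 1_{\Omega_0},\Pi^t\mathbf 1_{\Omega_0}\rangle\ge\kappa k/2\ge(1-\zeta)^t|\Omega_0| .$$
By Perron–Frobenius, some unit vector $f\ge0$ has $\langle f,\Pi f\rangle\ge1-\zeta$.

We apply the usual Cheeger rounding. Put $f(x\sigma)=0$ when $x\sigma$ is undefined or outside $\Omega$. By injectivity and Cauchy–Schwarz,
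$$\sum_{x,\sigma}\big(f(x)^2-f(x\sigma)^2\big)_+\le\Big(\sum_{x,\sigma}(f(x)-f(x\sigma))^2\Big)^{1/2}\Big(\sum_{x,\sigma}(f(x)+f(x\sigma))^2\Big)^{1/2}\le\sqrt{8\zeta}\,|\Sigma| .$$
Integrate over the level sets of $f^2$. Some nonempty level set $\Omega_1$ has at most $\sqrt{8\zeta}\,|\Sigma||\Omega_1|$ pairs $(x,\sigma)$ with $x\in\Omega_1$ and $x\sigma$ undefined or outside $\Omega_1$.

Extend the partial injection of each generator on $\Omega_1$ to a permutation of $\Omega_1$. This gives a finite $F$-set. A point is valid if all reduced words of length at most $\ell$ could be followed from it inside $\Omega_1$ before the extension. Each exceptional pair $(x,\sigma)$ obstructs at most $|F_\ell|$ points. So the invalid fraction is at most $\sqrt{8\zeta}\,|\Sigma||F_\ell|<\lambda$, a contradiction. ∎
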